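\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{center}
{\Large\bf The Exact Price of Edge Privacy in Generalized $\beta$-models\\
with Weight Levels Fixed or Increasing}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Inference in the generalized $\beta$-model is usually made private by adding noise to the weighted degrees. Any small enough noise leaves the limit law of the estimator unchanged, so first-order theory cannot say which mechanism is best or what the weights cost. We determine the exact asymptotic error of the best $\eps$-edge differentially private release of the degrees, among all mechanisms with access to the whole graph. For a fixed number $q$ of weight levels, independent staircase noise with budget $\eps/2$ per degree is optimal if and only if $n\eps^2\to\infty$ and $ne^{-\eps/2}\to\infty$. When $q$ grows or is infinite, with negative parameters and bounded $\eps$, the sensitivity $q-1$ of an edge is replaced by $\min\{q-1,\log(n\eps^2)/|\alpha_i+\alpha_j|\}$. Thus the price of privacy stops growing after logarithmically many levels. The same formulas give the exact gap between the private and non-private Bayes risks for the parameters, and this gap is attained without denoising.
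\end{abstract}

\section{Introduction}

Many networks record how strongly two individuals are connected, for example by the number of messages exchanged or papers written together. These weights make the data more informative and also harder to protect. Differential privacy [Dwork et al.\ (2006)] bounds the influence of one record on a published statistic. The statistical problem is to meet this bound with the least loss of accuracy.

The $\beta$-model is the exponential family of random graphs whose sufficient statistic is the degree sequence. Its maximum likelihood estimator is consistent [Chatterjee et al.\ (2011)] and asymptotically normal [Yan and Xu (2013)] as the number $n$ of vertices grows. Hillar and Wibisono (2013) studied its extensions to edges with finitely or infinitely many weight levels.

Private inference in these models has mostly been based on noisy degrees. Karwa and Slavkovi\'c (2016) added discrete Laplace noise, denoised the result, and recovered the non-private limit law for binary graphs. Fan et al.\ (2020) obtained this limit law for finitely many weight levels without denoising. They asked how the noise distribution should be chosen optimally. Chang et al.\ (2024) studied randomly flipped edges, and Mandal and Nandy (2026) found minimax rates for binary graphs and hypergraphs under local and central privacy. Neither limit laws nor rates can settle the question of Fan et al. When $n\eps^2\to\infty$, the sampling error dominates, and the whole effect of the mechanism lies in a second-order term of the risk.

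Exact optimality is known for a single count. Ghosh et al.\ (2012) proved that the discrete Laplace mechanism is universally optimal at sensitivity one, and Brenner and Nissim (2014) showed that universal optimality fails for sums and histograms. Geng and Viswanath (2016) proved that staircase laws are the optimal additive noise for a scalar query. Harrison and Manurangsi (2025) matched their variance as $\eps\to\infty$ with infinitely divisible noise. For high-dimensional queries, the geometric bounds of Hardt and Talwar (2010) concern worst-case data and do not give constants. A degree sequence consists of $n$ overlapping sums of random weights. A mechanism may correlate the noise between vertices, adapt it to the graph, or treat unlikely weights separately. The results above do not tell us how much these options gain.

In this paper, we find the optimum over all mechanisms, with its exact constant. The first tool is a finite-sample inequality: under any $\eps$-edge private mechanism, the error at a random vertex is distributed almost like an $\eps/2$-private additive noise. This identifies the optimal noise for fixed $q$, and the exact range of $\eps$ in which it is optimal. In particular, for binary graphs the discrete Laplace mechanism cannot be improved in that range. For increasing $q$, we show that the optimum is governed by the weights whose probability exceeds about $1/(n\eps^2)$. This gives the exact trade-off between privacy and weight information, even when the global sensitivity is infinite. Both results are then transferred to the estimation of the parameters.

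The paper is organized as follows. Section 2 gives the setting and the theorems. Section 3 evaluates the optimal error numerically. Section 4 lists the cases that remain open. All proofs are in Section 5.

\section{Main Results}

\subsection{Notations}
For a vector, $|x|$ is the Euclidean norm and $\|x\|_\infty$ is the maximum norm. The induced matrix norms are $\|\cdot\|_{\op}$ and $\|\cdot\|_\infty$. For a measure $\nu$, we write $\nu(f)=\int f\,d\nu$. Limits are taken as $n\to\infty$, and $x_n\sim y_n$ means $x_n/y_n\to1$. The letters $c$ and $C$ denote positive constants that do not depend on $n$. The class $\mathcal L_n(m_0,m_1)$ consists of the symmetric $n\times n$ matrices $J$ with $0<m_0\le J_{ij}\le m_1$ for $i\ne j$ and $J_{ii}=\sum_{j\ne i}J_{ij}$.

In the generalized $\beta$-model, the weights $a_{ij}=a_{ji}$, $1\le i<j\le n$, are independent, with
\[
P(a_{ij}=a)=\frac{e^{a(\alpha_i+\alpha_j)}}{\sum_{k=0}^{q-1}e^{k(\alpha_i+\alpha_j)}},\qquad a=0,\dots,q-1.
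\]
We assume $\alpha\in I^n$ for a fixed compact interval $I$. If $I\subset(-\infty,0)$, we allow $q=\infty$. The degrees are $d_i=\sum_{j\ne i}a_{ij}$. Let $Z(\alpha)$ be the log-partition function, and put
\[
\mu(\alpha)=\nabla Z(\alpha)=E_\alpha d,\qquad V=V(\alpha)=(v_{ij})=\nabla^2Z(\alpha)\in\mathcal L_n(c,C).
\]

\subsection{Edge Differential Privacy}
Let $1\le\Delta\le q-1$ be an integer or $\infty$. Two graphs are neighbors if they differ in the weight of one edge, by at most $\Delta$. The choice $\Delta=q-1$ protects the entire weight. The calibration in Fan et al.\ (2020) corresponds to $\Delta=1$.

\begin{definition}
A randomized mechanism $M$ is $\eps$-edge differentially private, or \emph{$\eps$-private}, if $P(M(A)\in F)\le e^\eps P(M(A')\in F)$ for all neighbors $A,A'$ and all measurable sets $F$.
\end{definition}

The quantities $\eps$, $q$ and $\alpha$ may depend on $n$. We consider two regimes.
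\begin{itemize}
\item[(A)] $q$ and $\Delta$ are fixed and finite, and $n\min\{\eps^2,e^{-\eps/2}\}\to\infty$.
\item[(B)] $q\to\infty$ or $q=\infty$, $\Delta=q-1$, $I\subset(-\infty,0)$, $\eps\to\eps_0\in[0,\infty)$, and $n\eps^2/\log n\to\infty$.
\end{itemize}

Put $\lambda=e^{-\eps/2}$. For finite $\Delta$ and $1\le m\le2\Delta$, the \emph{staircase law of width $m$} gives the integer $x$ a mass proportional to
$\lambda^{\lceil \mathrm{dist}(x,\{1,\dots,m\})/\Delta\rceil}$. It is a mixture of uniform laws on concentric intervals of $m+2\Delta t$ points, $t\ge0$. Hence the smallest variance among these laws is
\begin{equation}\label{S}
S=\min_{1\le m\le2\Delta}
\frac{\sum_{t\ge0}\lambda^t\{(m+2\Delta t)^3-(m+2\Delta t)\}}{12\sum_{t\ge0}\lambda^t(m+2\Delta t)}.
\end{equation}
For fixed $\Delta$, this gives
\begin{equation}\label{Sasy}
S\sim 8\Delta^2/\eps^2\quad(\eps\to0),\qquad
S\sim 2\lambda\sum_{k=1}^{\Delta}k^2\quad(\eps\to\infty).
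\end{equation}
The \emph{staircase mechanism} releases $\bar d=d+\xi$, where the $\xi_i$ are independent and follow the minimizing law, shifted to have mean zero. It is $\eps$-private because one edge affects two degrees, and each changes the likelihood by a factor of at most $e^{\eps/2}$. Odd widths give the laws of Geng and Viswanath (2016). Even widths give half-integer noise.

\subsection{Estimation}
We measure the error of a released degree sequence by
\[
R_n(\alpha)=\inf_M E_\alpha\sum_{i=1}^n w_i(M_i-d_i)^2,
\]
where either $w_i\equiv1$ or $w_i=v_{ii}^{-2}$. The second choice is the one relevant to the parameters. The infimum is over all $\eps$-private mechanisms with values in $\R^n$, including those designed with knowledge of $\alpha$. Our lower bounds therefore hold at each parameter value.

Fix a compact interval $I'$ that contains $I$ in its interior, with $I'\subset(-\infty,0)$ in regime (B). For $x\in\R^n$, let $\hat\alpha(x)$ maximize $\langle a,x\rangle-Z(a)$ over $a\in(I')^n$. This is the solution of $\mu(a)=x$ whenever one exists in $(I')^n$. Thus $\hat\alpha(d)$ is the maximum likelihood estimator and $\hat\alpha(\bar d)$ is the non-denoised Z-estimator.

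We also consider independent parameters $\alpha_i$ with a prior density on $I=[l,u]$ of the form
\begin{equation}\label{prior}
\pi(s)\propto(s-l)^{\gamma_1}(u-s)^{\gamma_2}e^{h(s)},\qquad \gamma_1,\gamma_2\ge3,\quad h\in C^2(I).
\end{equation}
Let $\mathfrak B_\eps$ be the infimum of the Bayes risk $E|\tilde\alpha-\alpha|^2$ over all $\eps$-private estimators $\tilde\alpha$. Let $\mathfrak B_\infty$ be the infimum over all estimators.

\subsection{Optimal Mechanisms and the Price of Privacy}
First, we give an inequality that every mechanism satisfies. It uses only the independence of the edges.

\begin{theorem}\label{t1}
Let $H$ be a set of $N\ge2$ vertices. Suppose that the weights $a$ and $a+k$, where $|k|\le\Delta$, each have probability at least $p$ on every edge inside $H$, and that $Np\ge\log N$. Let $M$ be $\eps$-private, and let $\nu$ be the law of $M_i-d_i$ for a uniformly chosen $i\in H$. Then, for every measurable $f:\R\to[0,1]$,
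\begin{equation}\label{half}
\nu(f)\le e^{\eps/2}\,\nu\big(f(\cdot+k)\big)+C\Big(\frac{e^{\eps/2}}{Np}\Big)^{1/2},
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

\begin{remark}
For fixed $q$ and $\eps$, every weak limit of the error law at a random vertex satisfies \eqref{half} without the last term, for all integers $|k|\le\Delta$. Conversely, independent noise from any such law is $\eps$-private. So the theorem characterizes all attainable limiting error laws.
\end{remark}

Second, we solve the problem for a fixed number of weight levels.

\begin{theorem}\label{t2}
Let $q$ and $\Delta$ be fixed and finite. For every sequence $\alpha\in I^n$,
\[
R_n(\alpha)\sim S\sum_{i=1}^n w_i
\quad\text{if and only if}\quad n\min\{\eps^2,e^{-\eps/2}\}\to\infty .
\]
Thus the staircase mechanism is asymptotically optimal exactly in regime {\rm(A)}.
\end{theorem}

\begin{remark}\label{rlap}
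For $\Delta=1$, the optimal noise is discrete Laplace, with $S=2\lambda/(1-\lambda)^2$. For $\Delta\ge2$ and fixed $\eps$, the discrete Laplace law with ratio $e^{-\eps/(2\Delta)}$ is strictly suboptimal. In regime (A), no skew, compound Poisson, correlated or graph-dependent noise improves on $S$. When $w_i\equiv1$, the proof of sufficiency also covers sparse graphs and unbounded $\alpha$. It then needs $np\ge\log n$ and $np\min\{\eps^2,e^{-\eps/2}\}\to\infty$, where $p=\min_{i\ne j,\,a}P(a_{ij}=a)$.
\end{remark}

Third, we let the number of weight levels increase. Define the \emph{effective sensitivities}
\begin{equation}\label{K}
K_{ij}=\min\Big\{q-1,\ \frac{L}{|\alpha_i+\alpha_j|}\Big\},\qquad L=\log(n\eps^2),\quad 1\le i,j\le n.
\end{equation}
The \emph{profile} $\varphi(h)$ of a real random variable $\xi$ is the least number such that $P(\xi+h\in F)\le e^{\varphi(h)}P(\xi\in F)$ for all $F$. For $\eps_0>0$, put
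\begin{equation}\label{Psi}
\Psi_n(\alpha)=\inf\Big\{\sum_iw_iE\xi_i^2:\ \varphi_i(h)+\varphi_j(h)\le\eps\ \text{ for all } i,j\text{ and all }|h|\le K_{ij}\Big\},
\end{equation}
where the $\xi_i$ are centered with profiles $\varphi_i$. For $\eps_0=0$, we restrict this infimum to Laplace laws. It is then the convex program
\begin{equation}\label{Psi0}
\Psi_n(\alpha)=\min\Big\{\sum_i\frac{2w_i}{b_i^2}:\ b_i>0,\ b_i+b_j\le\frac{\eps}{K_{ij}}\ \text{ for all }i,j\Big\}.
\end{equation}
We assume that no parameter is isolated:
\begin{equation}\label{spread}
\liminf_{n\to\infty}\ \min_i\frac1n\#\{j:|\alpha_j-\alpha_i|\le\gamma\}>0\qquad\text{for every }\gamma>0.
\end{equation}
This holds almost surely if the $\alpha_i$ are drawn independently from a fixed law on $I$.

\begin{theorem}\label{t3}
In regime {\rm(B)}, $R_n(\alpha)\sim\Psi_n(\alpha)$ for every sequence $\alpha\in I^n$ satisfying \eqref{spread}. The optimum is attained by a mechanism $\bar d$ that does not depend on $\alpha$. It truncates each weight near a private estimate of $K_{ij}$ and adds independent noise to the resulting degrees.
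\end{theorem}

\begin{remark}
Let $\eps\to0$ and $w_i\equiv1$. In the following two cases, the constraints with $i=j$ in \eqref{Psi0} imply all the others, and we obtain
\[
R_n(\alpha)\sim
\begin{cases}
\dfrac{8n(q-1)^2}{\eps^2}, & \text{if } q-1\le \dfrac{\log(n\eps^2)}{2\max_i|\alpha_i|},\\[3mm]
\dfrac{2\log^2(n\eps^2)}{\eps^2}\displaystyle\sum_{i=1}^n\alpha_i^{-2}, & \text{if } q-1\ge \dfrac{\log(n\eps^2)}{2\min_i|\alpha_i|}.
\end{cases}
\]
So calibration to the global sensitivity is unavoidable up to logarithmically many levels, and further levels are free. The second case includes unbounded counts.
\end{remark}

Finally, we turn to the parameters. Take $w_i=v_{ii}^{-2}$. Let $\Gamma_n(\alpha)=S\sum_iv_{ii}^{-2}$ in regime (A) and $\Gamma_n(\alpha)=\Psi_n(\alpha)$ in regime (B). Let $\bar d$ be the corresponding optimal release.

\begin{theorem}\label{t4}
Assume {\rm(A)} or {\rm(B)}.

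{\rm(i)} For every sequence $\alpha\in I^n$, satisfying \eqref{spread} in regime {\rm(B)},
\[
\inf_{\tilde\alpha\ \eps\text{-private}}E_\alpha|\tilde\alpha-\hat\alpha(d)|^2\ \sim\ E_\alpha|\hat\alpha(\bar d)-\hat\alpha(d)|^2\ \sim\ \Gamma_n(\alpha).
\]

{\rm(ii)} For every prior \eqref{prior},
\[
\mathfrak B_\eps-\mathfrak B_\infty\sim E_\pi\Gamma_n(\alpha).
\]
This gap is attained by substituting $\bar d$ for $d$ in the non-private posterior mean.
\end{theorem}

\begin{remark}
Here $\mathfrak B_\infty$ is of order one and $\Gamma_n\to0$, so (ii) is a statement of second-order efficiency. It places no unbiasedness or smoothness condition on the competing estimators. In particular, no denoising step can lower the leading term of the price of privacy.
\end{remark}

\section{Numerical studies}
Table \ref{tab} compares the optimal error per degree with the variance $\{\cosh(\eps/(2\Delta))-1\}^{-1}$ of the discrete Laplace mechanism, for $\Delta=q-1$. The entries are evaluations of the formulas, not simulations. The gain is small at $\eps=2$ and exceeds a factor of ten at $\eps=16$. In both rows with $\eps=2$, the optimal width is even, so the optimal release is not integer-valued.

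\begin{table}[h]\centering
\caption{Mean squared error per degree.}\label{tab}
\begin{tabular}{ccccc}\hline
$q$&$\eps$&discrete Laplace&optimum $S$&width $m$\\\hline
3&2&7.84&7.62&2\\
3&8&0.362&0.187&1\\
3&16&0.0380&0.00336&1\\
11&2&199.8&191.8&8\\
11&8&12.33&6.42&4\\
11&16&2.96&0.257&1\\\hline
\end{tabular}
\end{table}

\section{Summary and Future Study}
We have found the exact price of edge privacy in regimes (A) and (B), for both the degrees and the parameters. Three cases are not covered. The first is $\eps=O(n^{-1/2})$. Our improvement on the staircase mechanism in this range uses $\alpha$, so it does not determine the Bayes risk. The second is $\eps\ge2\log n-O(1)$, where we show that dependent noise beats the staircase mechanism but do not find the optimum. The third is increasing $q$ with $\eps\to\infty$ or with parameters of both signs.

\section{Appendix: Proofs}
Throughout, $z=M-d$ is the error of a mechanism $M$. Both choices of $w$ satisfy $w_i/w_j=1+O(|\alpha_i-\alpha_j|)$ and $w_i(\alpha')/w_i(\alpha)=1+O(\|\alpha'-\alpha\|_\infty)$.

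\subsection{Proof of Theorem \ref{t1}}
\textbf{Step 1.} We need two lemmas. For $i\ne j$, put
\[
B_{ij}=\frac{1\{a_{ij}=a\}}{P(a_{ij}=a)},\qquad B'_{ij}=\frac{1\{a_{ij}=a+k\}}{P(a_{ij}=a+k)},
\]
and let $B_{ii}=B'_{ii}=0$.

\begin{lemma}\label{swap}
Let $f,g\ge0$, and let $T\ge0$ be a function of $M$ and of the weights other than $a_{ij}$. Then
\[
E[B_{ij}f(z_i)g(z_j)T]\le e^\eps E[B'_{ij}f(z_i+k)g(z_j+k)T].
\]
\end{lemma}
\begin{proof}
The variable $G=f(z_i+a_{ij}-a)\,g(z_j+a_{ij}-a)\,T$ is a function of $M$ and of the other weights. These weights are independent of $a_{ij}$. Privacy therefore gives $E[G\mid a_{ij}=a]\le e^\eps E[G\mid a_{ij}=a+k]$, which is the claim.
\end{proof}

\begin{lemma}[Bandeira and van Handel (2016)]\label{bvh}
Let $X$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent and centered. If $|X_{ij}|\le\sigma_*$ and $\max_i\sum_jEX_{ij}^2\le\sigma^2$, then $E\|X\|_{\op}\le C(\sigma+\sigma_*\sqrt{\log N})$.
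\end{lemma}

Restrict all indices to $H$. Let $\rho$ be the larger of $\|B-\mathbf 1\mathbf 1^T\|_{\op}$ and $\|B'-\mathbf 1\mathbf 1^T\|_{\op}$. Since $Np\ge\log N$, Lemma \ref{bvh} gives $E\rho\le C\sqrt{N/p}$. As in the expander mixing lemma [Alon and Chung (1988)], this bound applies to vectors chosen after seeing the graph.

\textbf{Step 2.} We sum Lemma \ref{swap} over the edges, with a normalizing factor $T$. Put
\[
u_i=f(z_i),\quad u_i'=f(z_i+k),\quad U=\sum_iu_i,\quad U'=\sum_iu'_i,\quad x=Bu,\quad y=B'u'.
\]
The variable $T_{ij}=(1/p+\sum_{l\ne i,j}B'_{il}u'_l)^{-1}$ is a function of $M$ and of the weights other than $a_{ij}$. Since $B'_{ij}u'_j\le1/p$, we have $y_i\le1/T_{ij}\le y_i+1/p$. In particular $\sum_jB'_{ij}u'_jT_{ij}\le1$. Lemma \ref{swap} with $g=f$ and $T=T_{ij}$, summed over $i\ne j$, gives
\begin{equation}\label{sum}
E\Lambda\le e^\eps EU',\qquad\text{where }\Lambda=\sum_i\frac{u_ix_i}{y_i+1/p}.
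\end{equation}

\textbf{Step 3.} With $t=e^{\eps/2}$, we claim that
\begin{equation}\label{tangent}
\Lambda\ge2tU-t^2(U'+1/p)-4t^{3/2}\rho .
\end{equation}
This is clear if $2U\le tU'$, so suppose that $2U>tU'$. By the arithmetic--geometric mean inequality and $\sqrt{Ux_i}\ge U-|x_i-U|$,
\[
\frac{Ux_i}{y_i+1/p}\ge2t\sqrt{Ux_i}-t^2(y_i+1/p)\ge2tU-t^2(U'+1/p)-2t|x_i-U|-t^2|y_i-U'|.
\]
Average over $i$ with weights $u_i/U$. Since $|u|^2\le U$ and $|u'|^2\le U'$,
\[
\sum_i\frac{u_i}U|x_i-U|\le\frac{\rho|u|^2}U\le\rho,\qquad
\sum_i\frac{u_i}U|y_i-U'|\le\frac{\rho|u||u'|}U\le\rho\sqrt{2/t}.
\]
This proves \eqref{tangent}. Combining it with \eqref{sum} and dividing by $2tN$, we get
\[
\nu(f)\le t\,\nu(f(\cdot+k))+\frac t{2Np}+C\sqrt{\frac t{Np}}.
\]
This gives \eqref{half} if $t\le Np$. If $t>Np$, then \eqref{half} is trivial.\qed

\subsection{Proof of Theorem \ref{t2}}
\textbf{Step 1.} We need two one-dimensional lemmas. The first is a version of the theorem of Geng and Viswanath (2016) in which the noise need not be integer-valued.

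\begin{lemma}\label{stair}
If a probability measure $\nu$ satisfies $\lambda\nu(f)\le\nu(f(\cdot+k))$ for all $f\ge0$ and all integers $|k|\le\Delta$, then $\int x^2d\nu\ge S$.
\end{lemma}
\begin{proof}
The hypothesis is preserved by conditioning on the fractional part and by reflection. So we may assume that $\nu$ is supported on $s+\mathbb Z$ with $0\le s\le1/2$. List these points by increasing absolute value, as $(x_1,x_2,\dots)=(s,s-1,s+1,s-2,\dots)$. Let $y_1\ge y_2\ge\cdots$ be the masses of $\nu$ in decreasing order. Then $\int x^2d\nu\ge\sum_jx_j^2y_j$. At least $j+2\Delta$ points lie within distance $\Delta$ of any given $j$ points, so $y_{j+2\Delta}\ge\lambda y_j$.

Put $Y=(y_1+\dots+y_{2\Delta})/(1-\lambda)\le1$. Define a probability vector by $y'_{r+2\Delta t}=\lambda^ty_r/Y$ for $1\le r\le2\Delta$ and $t\ge0$. For $0\le r<2\Delta$,
\[
\sum_{j>r+2\Delta t}y_j\ \ge\ \lambda^t\sum_{j>r}y_j\ \ge\ \lambda^t\sum_{j>r}y'_j\ =\sum_{j>r+2\Delta t}y'_j .
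\]
Hence $\sum_jx_j^2y_j\ge\sum_jx_j^2y'_j$. The sequence $y'$ is nonincreasing, because $y_{2\Delta}\ge\lambda y_1$. It satisfies
\begin{equation}\label{mix}
y'_j=\sum_{m=1}^{2\Delta}\frac{y'_m-y'_{m+1}}{1-\lambda}\,\lambda^{\lceil(j-m)_+/(2\Delta)\rceil}.
\end{equation}
So the law with mass $y'_j$ at $x_j$ is a mixture of translated staircase laws. Each has second moment at least $S$.
\end{proof}

Let $\mathcal F$ be the class of positive $C^2$ functions $f$ with $f,f',f''$ bounded.

\begin{lemma}\label{skew}
If a probability measure $\nu$ satisfies $-b_-\nu(f)\le\nu(f')\le b_+\nu(f)$ for all $f\in\mathcal F$, then $b_\pm>0$ and
\[
\int x^2d\nu\ge b_+^{-2}+b_-^{-2}\ge 2/b^2,\qquad\text{where } b=(b_++b_-)/2.
\]
\end{lemma}
\begin{proof}
Approximating indicators of half-lines shows that the distribution function $F$ is Lipschitz, with $F'\le\min\{b_-F,b_+(1-F)\}$ almost everywhere. Thus $b_\pm>0$. Equality holds for the skew Laplace variable $E_1/b_+-E_2/b_-$, where $E_1,E_2$ are independent standard exponentials. So the quantile function $Q$ of $\nu$ has increments at least as large as those of this variable. The variance of $\nu$ is $\frac12\iint(Q(s)-Q(t))^2ds\,dt$, which gives the first inequality. The second is convexity.
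\end{proof}

\textbf{Step 2: sufficiency.} The staircase mechanism gives $R_n\le S\sum_iw_i$. For the lower bound, let $H$ contain at least $cn$ vertices. In regime (A), Theorem \ref{t1} applies to every integer $|k|\le\Delta$, and the last term of \eqref{half} is $o(\min\{\eps,1\})$. We claim that $\int x^2d\nu\ge(1-o(1))S$. Passing to a subsequence, we may assume that $\int x^2d\nu\le S$ and that $\eps$ converges in $[0,\infty]$.

Case 1: the limit is finite and positive. The laws $\nu$ are tight, and Lemma \ref{stair} applies to any weak limit. The claim follows because the second moment is lower semicontinuous and $S$ is continuous in $\eps$.

Case 2: $\eps\to\infty$. For fixed $0<\gamma<1/2$, we have $\nu([-\gamma,\gamma])\to1$. Then \eqref{half} gives $\nu([k-\gamma,k+\gamma])\ge(1-o(1))\lambda$ for $0<|k|\le\Delta$. Sum over $k$, let $\gamma\to0$, and use \eqref{Sasy}.

Case 3: $\eps\to0$. Let $\tilde\nu$ be the image of $\nu$ under multiplication by $\eps/(2\Delta)$. For $f\in\mathcal F$ and $k=\pm\Delta$, a Taylor expansion in \eqref{half} gives $\tilde\nu(f)\pm\tilde\nu(f')\ge-o(1)$. So Lemma \ref{skew} applies to any weak limit, with $b_\pm=1$. The claim follows from \eqref{Sasy}.

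Now divide $I$ into intervals of length at most $\gamma$, and group the vertices by the value of $\alpha_i$. The groups with fewer than $\gamma^2n$ vertices carry a fraction $O(\gamma)$ of $\sum_iw_i$. In each other group the claim applies, and the $w_i$ agree up to a factor $1+O(\gamma)$. Letting $\gamma\to0$ proves sufficiency.

\textbf{Step 3: necessity.} Suppose that $n\eps^2$ is bounded along a subsequence. Then $S\ge cv_{ii}$ for all $i$. Shrinking $\bar d_i$ linearly towards $\mu_i(\alpha)$ gives error $Sv_{ii}/(S+v_{ii})\le(1-c)S$.

Suppose instead that $n\lambda$ is bounded along a subsequence. The optimal width is then $m=1$ for large $n$. Condition the staircase noise on the event that $\sum_i\xi_i$ is even. Changing one weight changes $\sum_id_i$ by an even number, so the mechanism remains $\eps$-private. With $\chi=E(-1)^{\xi_1}=1-O(\lambda)$,
\[
S-E\Big[\xi_1^2\,\Big|\,\sum_i\xi_i\text{ even}\Big]
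=\frac{2\chi^{n-1}}{1+\chi^n}\Big\{E[\xi_1^2;\xi_1\text{ odd}]-S\,P(\xi_1\text{ odd})\Big\}.
\]
Here $\chi^n\ge c$, the expression in braces is at least $c\lambda$, and $S=O(\lambda)$. So the error is again at most $(1-c)S$.\qed

\medskip
We also justify the strict inequality in Remark \ref{rlap}. By \eqref{mix}, the discrete Laplace law is a mixture, with positive weights, of the centered staircases of widths $1,3,\dots,2\Delta-1$. Up to an additive constant, the ratio in \eqref{S} equals $(x^2+\kappa/x)/12$, where $x=m+2\Delta\lambda/(1-\lambda)$ and $\kappa=8\Delta^3\lambda(1+\lambda)/(1-\lambda)^3$. This is strictly convex in $m$, so $m=1$ and $m=3$ cannot both minimize it.

\subsection{Proof of Theorem \ref{t3}}
\textbf{Step 1.} Put $K=\min\{q-1,L\}$. Then $K\to\infty$ and $cK\le K_{ij}\le CK$. Moving the parameters by $\gamma$ changes $K_{ij}$ by a factor $1+O(\gamma)$. Multiplying all $K_{ij}$ by $s$ multiplies $\Psi_n$ by $s^2$. Moreover,
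\begin{equation}\label{order}
c(K/\eps)^2\sum_iw_i\le\Psi_n\le C(K/\eps)^2\sum_iw_i .
\end{equation}
Laplace noise gives the upper bound. For the lower bound, let $\ell$ be the likelihood ratio of $\xi_i+K_{ii}$ to $\xi_i$. Then $K_{ii}=E[\xi_i(\ell(\xi_i)-1)]\le(e^\eps-1)(E\xi_i^2)^{1/2}$.

We need two more lemmas. The second bound in the first is due to Yan and Xu (2013).

\begin{lemma}\label{mat}
Let $J\in\mathcal L_n(m_0,m_1)$, let $D=\diag(J_{ii})$, and let $\kappa_i\ge0$. For large $n$,
\[
\|(J+\diag(\kappa_i))^{-1}\|_\infty\le C/n,\qquad \max_{i,j}|(J^{-1}-D^{-1})_{ij}|\le C/n^2,
\]
and all eigenvalues of $J$ lie in $[cn,Cn]$.
\end{lemma}
\begin{proof}
Let $y=(J+\diag(\kappa_i))x$, where without loss of generality $x_1=\|x\|_\infty=1$. Then $y_1\ge m_0\sum_{j\ne1}(1+x_j)$. If all $x_j>0$, this gives $y_1\ge m_0(n-1)$. Otherwise, say $x_2\le0$. Then
\[
y_2\le\sum_{j\ne2}J_{2j}x_j\le m_1(2+y_1/m_0)-m_0(n-1).
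\]
In both cases $\|y\|_\infty\ge cn$. The second bound follows from $J^{-1}-D^{-1}=-J^{-1}(J-D)D^{-1}$. The last claim follows from $x^TJx=\sum_{i<j}J_{ij}(x_i+x_j)^2$.
\end{proof}

\begin{lemma}\label{adjust}
Let $\eps'\sim\eps$, and keep the $K_{ij}$ unchanged. Replacing $\eps$ by $\eps'$ in the constraints changes $\Psi_n$ by a factor $1+o(1)$, uniformly in $\alpha$. The new value is attained, up to such a factor, by laws with $P(|\xi_i|>n^{3/5}/4)\le\exp(-n^c)$.
\end{lemma}
\begin{proof}
Let $\eps_0=0$. The first claim follows by scaling. At the minimizer of \eqref{Psi0}, each $b_i$ occurs in a tight constraint. Since $1/(2K_{jj})\le(1-c)/K_{ij}$, we have $b_i\ge\min_j\{\eps/K_{ij}-\eps/(2K_{jj})\}\ge c\eps/K$. The tail bound follows from $K/\eps\le C\sqrt n$.

Let $\eps_0>0$, and take nearly optimal laws $\nu_i$ for $\eps$. Let $g_i$ be the convolution of $\nu_i$ with a Laplace law of scale $C_0K$. For a large constant $C_0$, the profile of $g_i$ is at most $\min\{\varphi_i(h),\eps/4\}$ for $|h|\le\max_j K_{ij}$. Also $g_i\ge c\nu_i$, because $\varphi_i\le\eps$ on $[-K_{ii},K_{ii}]$. Replace $\nu_i$ by $(1-\kappa)\nu_i+\kappa g_i$. On this range of $h$, no value $\varphi_i(h)$ increases, and those exceeding $\eps/3$ decrease by at least $c\kappa$. For small $\kappa$, the constraints therefore hold with $\eps-c\kappa$. Each variance grows by $O(\kappa K^2)$.

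Next multiply each law by $\exp\{-|x|/(K\log n)\}$, normalize it, and center it. This raises the profiles by $O(1/\log n)$ and does not increase the second moments. These moments are at most $CnK^2$, so Jensen's inequality bounds the normalizing constant below by $\exp(-C\sqrt n/\log n)$. The tail bound follows. Letting $\kappa\to0$ slowly, we obtain laws feasible for $\eps'$ with cost at most $(1+o(1))\Psi_n$, by \eqref{order}. Exchanging $\eps$ and $\eps'$ gives the reverse inequality.
\end{proof}

\textbf{Step 2: the lower bound.} Fix a small $\gamma>0$. Choose a maximal $3\gamma$-separated subset of the $\alpha_i$, and assign each vertex to a nearest point of it. This gives a bounded number of blocks $H_s$, in each of which $\alpha_i$ varies by at most $6\gamma$. By \eqref{spread}, each block has at least $c_\gamma n$ vertices.

It suffices to consider mechanisms with error at most $\Psi_n$. Let $\nu_s$ be the random empirical distribution of $\eps z_i/K$ over $i\in H_s$. Its expected second moment is bounded, by \eqref{order}. Along a subsequence, the number of blocks is constant, $(\nu_s)_s$ converges in law to random probability measures $(\nu^*_s)_s$, and
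\[
K^{-1}\min_{i\in H_s,\,j\in H_t}K_{ij}\to\kappa_{st}\in(0,\infty).
\]

Fix $s,t$, possibly equal, and $h$ with $|h|<(1-\gamma)\kappa_{st}$. Let $k$ be the integer nearest to $hK$. By \eqref{K}, on every edge between $H_s$ and $H_t$ the weights $0$ and $|k|$ have probability at least $p=c(n\eps^2)^{\gamma-1}$. Note that $np\ge cn^\gamma$ and $(np)^{-1/2}=o(\eps)$.

Let $f,g\in\mathcal F$. Let $T$ be a bounded nonnegative Lipschitz function of finitely many integrals of bounded continuous functions against $\nu_s$ and $\nu_t$. Omitting the terms $i$ and $j$ from these integrals changes $T$ by $O(1/n)$ and makes it admissible in Lemma \ref{swap}. Apply that lemma with the weights $0$ and $|k|$, ordered according to the sign of $k$, and average over $i\in H_s$ and $j\in H_t\setminus\{i\}$. By Lemma \ref{bvh}, replacing all $B_{ij}$ and $B'_{ij}$ by $1$ changes the result by $O((np)^{-1/2})$. Hence
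\begin{equation}\label{pair}
E[T\,\nu_s(f)\nu_t(g)]\le e^\eps E\big[T\,\nu_s(f(\cdot+\eps k/K))\,\nu_t(g(\cdot+\eps k/K))\big]+o(\eps).
\end{equation}

Case 1: $\eps_0>0$. We pass to the limit. Since $T$ is arbitrary, almost surely
\[
\nu_s^*(f)\nu_t^*(g)\le e^{\eps_0}\nu^*_s(f(\cdot+\eps_0h))\,\nu^*_t(g(\cdot+\eps_0h)).
\]
By approximation from a countable family, this holds for all $f,g,h$ simultaneously. Thus the profiles of the limits satisfy $\varphi_s(\eps_0h)+\varphi_t(\eps_0h)\le\eps_0$ for $|h|<(1-\gamma)\kappa_{st}$. Give each vertex of $H_s$ the law $\nu_s^*$, centered and dilated by $(1+C\gamma)K/\eps_0$. For large $n$, these laws are feasible in \eqref{Psi} with $\eps_0$ in place of $\eps$. Lemma \ref{adjust} gives, almost surely,
\begin{equation}\label{feas}
\Psi_n\le(1+C\gamma+o(1))\frac{K^2}{\eps^2}\sum_s\Big(\sum_{i\in H_s}w_i\Big)\int x^2d\nu_s^*,
\end{equation}
where the term $o(1)$ is deterministic.

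Case 2: $\eps_0=0$. Expand \eqref{pair} to first order, divide by $\eps$, and pass to the limit. In the same way, almost surely and for all $f,g\in\mathcal F$,
\[
\Big|\frac{\nu^*_s(f')}{\nu^*_s(f)}+\frac{\nu^*_t(g')}{\nu^*_t(g)}\Big|\le\frac1{(1-\gamma)\kappa_{st}}.
\]
Put $b_s^\pm=\sup_{f\in\mathcal F}\pm\nu_s^*(f')/\nu_s^*(f)$ and $b_s^*=(b_s^++b_s^-)/2$. Then $b_s^*+b_t^*\le1/\{(1-\gamma)\kappa_{st}\}$. So the rates $b_i=\eps b_s^*/\{(1+C\gamma)K\}$, $i\in H_s$, are feasible in \eqref{Psi0} for large $n$. Lemma \ref{skew} now gives \eqref{feas}.

In both cases, take expectations in \eqref{feas} and use $E\int x^2d\nu_s^*\le\liminf E\int x^2d\nu_s$. Within a block the $w_i$ agree up to a factor $1+O(\gamma)$. Therefore $\Psi_n\le(1+C\gamma+o(1))E\sum_iw_iz_i^2$. Letting $\gamma\to0$ proves the lower bound.

\textbf{Step 3: the mechanism.} We truncate at levels chosen by a private pilot estimate, a device used for example by Smith (2011). Put $\eta=\sqrt{\log n/n}=o(\eps)$.

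First release the binary degrees $\sum_j1\{a_{ij}\ge1\}$ with independent Laplace noise of scale $2/\eta$. This is $\eta$-private. Among the points of a grid of mesh $1/n$ in $I^n$, let $\check\alpha$ be one whose expected binary degrees are closest to the release in the maximum norm. With probability at least $1-n^{-20}$, the release is within $Cn\eta$ of its mean in that norm. The derivative of $P(a_{ij}\ge1)$ in $\alpha_i+\alpha_j$ is $P(a_{ij}=0)Ea_{ij}\in[c,C]$. So the integrated Jacobian of the expected binary degrees lies in $\mathcal L_n(c,C)$. On the same event, Lemma \ref{mat} gives
\begin{equation}\label{pilot}
\|\check\alpha-\alpha\|_\infty\le C\eta .
\end{equation}

Next put $k_{ij}=\lceil L/|\check\alpha_i+\check\alpha_j|\rceil$ and
\[
\psi_{ij}(a)=\begin{cases}a,&a<k_{ij},\\ E_{\check\alpha}[a_{ij}\mid a_{ij}\ge k_{ij}],&a\ge k_{ij}.\end{cases}
\]
Given $a_{ij}\ge k_{ij}$, the excess $a_{ij}-k_{ij}$ is a truncated geometric variable with bounded mean and variance. Hence $0\le\psi_{ij}\le(1+C/L)K_{ij}(\check\alpha)$. Take the laws of Lemma \ref{adjust} at $\check\alpha$ with $\eps'=\eps-\eta$, dilate them by $1+C/L$, and draw independent $\xi_i$ from them. Release
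\[
\bar d_i=\sum_{j\ne i}\psi_{ij}(a_{ij})+\xi_i=d_i+r_i+\xi_i,
\]
where the last equality defines $r_i$. For fixed $\check\alpha$, a change of $a_{ij}$ shifts coordinates $i$ and $j$ by the same amount, which is at most $(1+C/L)K_{ij}(\check\alpha)$. So this stage is $(\eps-\eta)$-private, and $\bar d$ is $\eps$-private by composition.

By \eqref{pilot}, \eqref{order} and scaling, $E\sum_iw_i\xi_i^2\le(1+o(1))\Psi_n(\alpha)$. It remains to bound $r$. Condition on the pilot noise and on all indicators $1\{a_{ij}\ge1\}$, and suppose that \eqref{pilot} holds. This fixes the $k_{ij}$ and leaves the weights independent. We have $k_{ij}|\alpha_i+\alpha_j|\ge L-o(1)$. So $N_i=\#\{j:a_{ij}\ge k_{ij}\}$ is a sum of independent indicators with mean at most $Cne^{-L}=C/\eps^2$. Given also which edges $N_i$ counts, $r_i$ is a sum of $N_i$ independent terms, each with variance $O(1)$ and mean $O(\eta)$. Its conditional second moment is therefore at most $CE(N_i+\eta^2N_i^2)\le C/\eps^2$.

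Since $Er_i^4\le Cn^4$, the event where \eqref{pilot} fails is negligible. Thus $E\sum_iw_ir_i^2\le C\eps^{-2}\sum_iw_i$. This is $o(\Psi_n)$, by \eqref{order} and $K\to\infty$. The bounds of this step are uniform over $I^n$.\qed

\subsection{Proof of Theorem \ref{t4}}
Let $\mathcal B=\{x:\|x-\mu(\alpha)\|_\infty\le n^{3/5}\}$ and $D=\diag(v_{ii})$. Call a sequence of maps $\Phi:\R^n\to(I')^n$ \emph{regular at $\alpha$} if
\[
|\Phi(x)-\Phi(y)|\le\frac Cn|x-y|\ \text{ for all }x,y,\qquad
\sup_{x\in\mathcal B}\|\nabla\Phi(x)-V^{-1}\|_{\op}=o(1/n).
\]
By Bernstein's inequality, $\|d-\mu(\alpha)\|_\infty\le n^{3/5}/2$ except with probability $\exp(-n^c)$. Since $\Gamma_n\ge cn^{-2}$, events this rare are negligible below. The third cumulants of the weights are bounded, so
\begin{equation}\label{Vlip}
\|V(a)-V(\alpha)\|_{\op}\le Cn\|a-\alpha\|_\infty\qquad(a\in(I')^n).
\end{equation}

\begin{lemma}\label{transfer}
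Let $\Phi$ be regular at $\alpha$, and assume \eqref{spread} in regime {\rm(B)}. Then $E_\alpha|\Phi(\bar d)-\Phi(d)|^2\le(1+o(1))\Gamma_n$, and every $\eps$-private $\tilde\alpha$ satisfies $E_\alpha|\tilde\alpha-\Phi(d)|^2\ge(1-o(1))\Gamma_n$.
\end{lemma}
\begin{proof}
Write $\bar d=d+r+\xi$, with $r=0$ in regime (A). By the Lipschitz bound, $r$ is negligible. Outside a negligible event, both $d$ and $d+\xi$ lie in $\mathcal B$, and then
\[
\Phi(d+\xi)-\Phi(d)=V^{-1}\xi+o(|\xi|/n).
\]
The $\xi_i$ are conditionally independent and centered, so Lemma \ref{mat} gives $E|(V^{-1}-D^{-1})\xi|^2\le Cn^{-3}E|\xi|^2$. Since $|D^{-1}\xi|^2=\sum_iw_i\xi_i^2$, the upper bound follows.

For the lower bound, we turn $\tilde\alpha$ into a release of $d$. The construction may use $\alpha$. Put $y=\tilde\alpha-\Phi(d)$, and fix an integer $k$. The matrix $V-D$ has Frobenius norm at most $Cn$. So there is an orthogonal projection $\Pi$ of rank $k$ with $\|(V-D)(\mathrm{Id}-\Pi)\|_{\op}\le Cn/\sqrt k$.

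Release the $k$ coordinates of $\Pi\Phi(d)$ by the Laplace mechanism with an extra budget $\eps_1$. In regime (B), we first truncate the weights at $n^{1/10}$, which alters $d$ only on a negligible event. The added noise $\zeta$ satisfies $E|\zeta|^2\le Ck^3\min\{q,n^{1/10}\}^2/(n\eps_1)^2$. By \eqref{Sasy} and \eqref{order}, we can choose $\eps_1=o(\min\{\eps,1\})$ so that $E|\zeta|^2=o(\Gamma_n)$. Let $\alpha'$ be $\tilde\alpha$ with its component $\Pi\tilde\alpha$ replaced by this release. Outside the negligible event, its error is
\[
y'=\alpha'-\Phi(d)=(\mathrm{Id}-\Pi)y+\zeta .
\]

Let $x^*$ be a measurable minimizer of $|\Phi(x)-\alpha'|$ over $\mathcal B$, and put $M=x^*+V(\alpha'-\Phi(x^*))$. Suppose that $d\in\mathcal B$. Then $|\Phi(x^*)-\Phi(d)|\le2|y'|$. By regularity and the convexity of $\mathcal B$, we have $x^*-d=V(\Phi(x^*)-\Phi(d))+o(|x^*-d|)$. Hence $M-d=Vy'+o(n|y'|)$, and
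\[
|D^{-1}(M-d)|\le(1+Ck^{-1/2}+o(1))|y|+C|\zeta|.
\]
Finally, project $M$ onto the box $\mathcal B$. This increases no coordinate error when $d\in\mathcal B$, and it makes the contribution of the exceptional events negligible.

The resulting release is $(\eps+\eps_1)$-private. Replacing $\eps$ by $\eps+\eps_1$ preserves the regime and changes $\Gamma_n$ by a factor $1+o(1)$. So Theorem \ref{t2} or \ref{t3} gives $E|D^{-1}(M-d)|^2\ge(1-o(1))\Gamma_n$. Let $n\to\infty$ and then $k\to\infty$.
\end{proof}

\noindent\textbf{Proof of (i).} It suffices to show that $\hat\alpha$ is regular. The Lipschitz bound holds because $Z$ is $cn$-strongly convex on $(I')^n$. For $x\in\mathcal B$, consider the differential equation $\dot a=V(a)^{-1}(x-\mu(\alpha))$ with $a(0)=\alpha$. By Lemma \ref{mat}, $\|\dot a\|_\infty\le Cn^{-2/5}$ as long as $a\in(I')^n$. So the solution stays in the interior up to time $1$, and $\mu(a(1))=x$. Thus $\hat\alpha(x)=a(1)$ and $\nabla\hat\alpha(x)=V(a(1))^{-1}$. By \eqref{Vlip}, this is $V^{-1}+o(1/n)$.\qed

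\medskip
\noindent\textbf{Proof of (ii).} For $x\in\R^n$, let $a$ have density proportional to $\exp\{\langle a,x\rangle-Z(a)\}\prod_i\pi(a_i)$, and write $E^x$ for its expectation. Put $\Phi(x)=E^xa$, so that $\Phi(d)$ is the posterior mean. For every estimator $\tilde\alpha$,
\begin{equation}\label{pyth}
E|\tilde\alpha-\alpha|^2=\mathfrak B_\infty+E_\pi E_\alpha|\tilde\alpha-\Phi(d)|^2 .
\end{equation}
Call $\alpha$ \emph{typical} if every $\alpha_i$ is at distance at least $n^{-1/3}$ from $\partial I$, and the empirical distribution function of the $\alpha_i$ is uniformly within $n^{-1/4}$ of that of $\pi$. This event has prior probability $1-o(1)$, and typical sequences satisfy \eqref{spread}. We show that $\Phi$ is regular at every typical sequence.

Put $\omega=-(\log\pi)'$. The negative log-density of $a$ has Hessian $\mathcal H(a)=V(a)+\diag(\omega'(a_i))$, whose eigenvalues are at least $cn$. The Jacobian $\nabla\Phi(x)$ is the covariance matrix of $a$. The Cram\'er--Rao inequality and the inequality of Brascamp and Lieb (1976) give
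\begin{equation}\label{BL}
\{E^x\mathcal H(a)\}^{-1}\preceq\nabla\Phi(x)\preceq E^x\{\mathcal H(a)^{-1}\}.
\end{equation}
No boundary terms arise, because $\pi$ and $\pi'$ vanish on $\partial I$. The upper inequality gives the Lipschitz bound.

Now let $x\in\mathcal B$, and write $\Phi=\Phi(x)$. By Gaussian concentration for strongly log-concave laws, $\|a-\Phi\|_\infty\le n^{-2/5}$ outside an event of probability $\exp(-n^c)$. The conditional density of $a_i$ given the other coordinates is $\pi$ times a function with logarithmic derivative $O(n)$. Considering separately the points within $1/n$ of $\partial I$, we get $E^x\mathrm{dist}(a_i,\partial I)^{-3}\le Cn^3$. By H\"older's inequality, the exceptional event therefore contributes $o(1)$ to $E^x|\omega(a_i)|$ and to $E^x|\omega'(a_i)|$.

Since $\alpha$ is typical, it follows that $E^x\omega(a_i)\ge-Cn^{1/3}$ if $\Phi_i\ge\alpha_i$, and $E^x\omega(a_i)\le Cn^{1/3}$ if $\Phi_i\le\alpha_i$. So we can write
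\[
E^x\omega(a_i)=\kappa_i(\Phi_i-\alpha_i)+O(n^{1/3}),\qquad\kappa_i\ge0 .
\]
Integration by parts gives $x_i=E^x\mu_i(a)+E^x\omega(a_i)$. Each $a_j$ has variance $O(1/n)$, so $E^x\mu_i(a)=\mu_i(\Phi)+O(\sqrt n)$. Also $\mu(\Phi)-\mu(\alpha)=J(\Phi-\alpha)$ for some $J\in\mathcal L_n(c,C)$. Therefore
\[
\|(J+\diag(\kappa_i))(\Phi-\alpha)\|_\infty\le Cn^{3/5},
\]
and Lemma \ref{mat} yields $\|\Phi-\alpha\|_\infty\le Cn^{-2/5}$. Outside the exceptional event, \eqref{Vlip} now gives $\|\mathcal H(a)-V\|_{\op}\le Cn^{2/3}$. Both sides of \eqref{BL} thus equal $V^{-1}+o(1/n)$, and $\Phi$ is regular.

Lemma \ref{transfer} applies along every typical sequence, hence uniformly over typical $\alpha$. For all other $\alpha$, the Lipschitz bound gives $E_\alpha|\Phi(\bar d)-\Phi(d)|^2\le C\Gamma_n(\alpha)$. Moreover, $\Gamma_n$ varies over $I^n$ by at most a constant factor. Integrating over $\pi$ in \eqref{pyth} completes the proof.\qed

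\end{document}
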